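# The optimal number of tests in non-adaptive binary group testing with lies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-adaptive binary group testing with $n$ items and a uniformly random set of $d$ defectives, when an adversary who knows the design and the defectives may falsify up to $L$ answers. We assume that $d\to\infty$ and $d\le n^\theta$ for a fixed $\theta<1$. For every $L$, and every permitted number $r=o(d)$ of missed defectives, we find the smallest sufficient number of tests up to a factor $1+o(1)$. Below this threshold, the probability of recovery tends to zero for every design. Above it, a constant-column-weight design with polynomial-time decoding succeeds with probability tending to one. For exact recovery in the binomial sample with mean $d$, we find two thresholds, between which the optimal probability of recovery tends to $1/2$.

## 1 Introduction

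Suppose that among $n$ items, labelled $1,\dots,n$, there is an unknown set $T$ of *defective* items. A *design* $D_N=\{X_1,\dots,X_N\}$ is a list of $N$ test groups. Each test tells us whether its group contains a defective item, but some of the answers may be false. We ask how large $N$ has to be.

The problems of this paper are specified as follows.

(i) *Defective items.* In the main case, $T$ is a uniformly random set of $d$ items. We also treat the binomial sample, where the items are defective independently with probability $d/n$. Always $d\to\infty$, possibly very slowly, and $d\le n^\theta$ with $\theta<1$ fixed.

(ii) *Designs.* All non-adaptive designs are admissible.

(iii) *Test function.* We consider the binary model only.

(iv) *Lies.* At most $L$ answers are wrong. They are chosen with full knowledge of $D_N$ and $T$, and $L$ may depend on $n$ in any way.

(v) *Solution.* We study weak recovery: for most $T$, the defectives must be found whichever lies are told. We may permit $r=o(d)$ of them to be missed, with $r=0$ as the principal case.

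Group testing goes back to Dorfman [9], and [2] surveys its probabilistic theory. Without lies, the problem above is well understood. For $r=0$ and $d=\Theta(n^\theta)$, Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick [7] proved that the optimal number of tests is asymptotic to
$$
\max\left\{\frac{d\log d}{\log^2 2},\ d\log_2\frac nd\right\}.\tag{1.1}
$$
The second term is the *counting bound*. Denser regimes were settled in [1, 3]. For independent random errors, sharp results for particular designs and for linear $d$ can be found in [4, 6, 11].

Adversarial lies have mostly been studied under the requirement that every defective set be recovered; see [5, 8, 12, 14]. In general, the upper and lower bounds known in that setting do not match.

Zhigljavsky [17] derived existence theorems for a fixed number of lies. Noonan and Zhigljavsky [15] combined adversarial lies with a random defective set. They bounded the probability of identification for random designs and, for fixed $d$ and $L$, discussed upper bounds for $N$ of the form $C\log n+c_1\log\log n+O(1)$. Their noiseless simulations also favour nearly doubly regular designs over purely random ones. This work leaves open how many tests the best design needs, and what that design looks like. To our knowledge, no analogue of (1.1) was known when $L$ is of order $\log n$.

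Under assumptions (i)–(v), we obtain the following.

(a) Theorem 1 gives a sharp threshold for $N$, over all designs, for all $L$ and all $r=o(d)$.

(b) The threshold is attained, with polynomial-time decoding, by designs of constant column weight in which all but a small proportion of the tests have the same expected size. The optimal size lies between $(n/d)\log 2$ and $n/d$.

(c) In the binomial sample, a lie costs as much as two lies do when $d$ is known. There is also an intermediate range of $N$ where the optimal probability of exact recovery tends to $1/2$ (Theorem 2).

(d) For targets with at most $d$ items, we find the optimal $N$ under the Hamming distance criterion used in [15] (Corollary 1).

For example, let $r=0$ and $d=n^{o(1)}$. Then $(\frac12-o(1))\log n$ lies can be corrected with asymptotically no more tests than the counting bound. If $L\ge 0.56\log n$, the optimal number of tests is asymptotic to $e\,dL$.

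Several of our tools are borrowed. The layered design and the weighted scores of Section 4 adapt the spatial coupling of [7], and the final correction stage is in the spirit of expander decoding [16]. The use of correlation inequalities in lower bounds comes from [1, 13]. Thinning the items and then selecting distant ones comes from [7]; see also [3].

Lies bring two new difficulties. First, the test size that is best for information is no longer the size that best protects individual defectives, so designs that mix sizes or treat items unequally have to be ruled out. We do this by a concavity property (Lemma 1) and an inequality in terms of the realized proportion of negative tests (Proposition 1). Second, the decoder must withstand errors placed by an adversary at every stage.

The paper is organized as follows. Section 2 states the problem and the main results. Section 3 proves the negative statements and Section 4 the positive ones. Section 5 discusses particular cases and the limits of the results. The three longer proofs are in Appendix A.

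## 2 Search with lies and the probability of recovery

### 2.1 Problem statement

Let $\mathcal P_n^d$ and $\mathcal P_n^{\le d}$ be the collections of sets of exactly $d$ and of at most $d$ items. For a set $T$, let $F_T\in\{0,1\}^N$ be the vector of true answers: its $t$-th component is 1 if and only if $X_t\cap T\ne\emptyset$. We write $d_H$ for the Hamming distance and $\triangle$ for the symmetric difference.

A *decoder* is a map $\varphi$ from $\{0,1\}^N$ to sets of items. A target $T\in\mathcal P_n^d$ is *$(L,r)$-recovered* if
$$
|\varphi(y)|=d\quad\text{and}\quad|T\setminus\varphi(y)|\le r\qquad\text{for all }y\text{ with }d_H(y,F_T)\le L .
$$
Let $P(N)$ be the maximum, over designs with $N$ tests and over decoders, of the probability that a uniformly random $T\in\mathcal P_n^d$ is $(L,r)$-recovered.

For the binomial sample, let $P_{\rm bin}(N)$ be the maximal probability that $\varphi(y)=T$ for all $y$ with $d_H(y,F_T)\le L$.

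Logarithms are natural, limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. We put
$$
H(x)=-x\log x-(1-x)\log(1-x),\qquad {\rm KL}(y\|x)=y\log\frac yx+(1-y)\log\frac{1-y}{1-x}.
$$

### 2.2 The threshold and an auxiliary result

Let $K\ge0$, $G>1$ and $\Lambda=\log G$. For $0<x<1$ and $\beta>0$, define
$$
\psi_\beta(x)=-\log(1-x+xe^{-\beta}),\qquad 
\omega_K(x)=\inf_{\beta>0}\frac{\Lambda+\beta K}{\psi_\beta(x)},\qquad 
A_K(x)=\frac{\log(1/x)}{\omega_K(x)} .
$$
Set $A_K(0)=A_K(1)=0$. The threshold is
$$
M(K,G)=d\,\min_{0<x<1}\ \max\left\{\frac{\omega_K(x)}{\log(1/x)},\ \frac{\log(n/d)}{H(x)}\right\}.\tag{2.1}
$$

Here $x$ stands for the probability that a test is negative. The second term asks that the answers carry enough entropy. In the first term, $\omega_K(x)$ is the column weight at which a defective has probability about $1/G$ of being the only defective in at most $K$ of its tests.

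**Lemma 1.** *Let $\chi(x)=\log x\,\log(1-x)$, with $\chi(0)=\chi(1)=0$.*

1. *$\omega_K(x)$ is the unique root $w>K/x$ of the equation $w\,{\rm KL}(K/w\,\|\,x)=\Lambda$, whose left-hand side increases in this range.*
2. *$A_K$ is concave on $[0,1]$ and attains its maximum in $[1/e,1/2]$. The minimum in (2.1) is also attained in $[1/e,1/2]$.*
3. *For $x,x'\in[0,1]$, we have $A_K(x)\le\chi(x)/\Lambda$ and $|A_K(x)-A_K(x')|\le\chi(|x-x'|)/\Lambda$.*

The proof is in Appendix A.

### 2.3 Main results

In this section, $\theta<1$ and $\varepsilon\in(0,1)$ are fixed, $d\to\infty$, $d\le n^\theta$, and $L=L(n)\ge0$ is an arbitrary sequence of integers.

**Theorem 1.** *Let $0\le r=o(d)$ and*
$$
M=M\!\left(\frac L{r+1},\ \frac d{r+1}\right).
$$

1. *If $N\le(1-\varepsilon)M$, then $P(N)\to0$. This holds even if lies may only change 1 into 0.*
2. *If $N\ge(1+\varepsilon)M$, then $P(N)\to1$. This is achieved by a decoder whose running time is polynomial in $n$ and $N$.*

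**Theorem 2.** *For the binomial sample with mean $d$,*
$$
P_{\rm bin}(N)\to
\begin{cases}
0&\text{if }N\le(1-\varepsilon)M(L,d),\\
1/2&\text{if }(1+\varepsilon)M(L,d)\le N\le(1-\varepsilon)M(2L,d),\\
1&\text{if }N\ge(1+\varepsilon)M(2L,d).
\end{cases}
$$

The middle range can be wide. If $L/\log n\to\infty$, the two thresholds are asymptotic to $edL$ and $2edL$ (Corollary 2). The value $1/2$ is attained by guessing the parity of $|T|$.

In [15], a target $T$ in a collection $\mathcal T$ counts as identified when
$$
d_H(F_T,F_{T'})\ge2L+1\qquad\text{for all }T'\in\mathcal T\setminus\{T\}.\tag{2.2}
$$

**Corollary 1.** *Fix $0<\gamma<1$, and let $T$ be uniform on $\mathcal T=\mathcal P_n^{\le d}$. The smallest $N$ for which some design satisfies (2.2) with probability at least $1-\gamma$ is $(1+o(1))M(2L,d)$.*

## 3 Upper bounds for the probability of recovery for arbitrary designs

### 3.1 Weak items

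For a set $S$ and an item $j\notin S$, let $U_j(S)$ be the number of tests that contain $j$ and are disjoint from $S$. The set of *weak* items is
$$
W_K(S)=\{j\notin S:\ U_j(S)\le K\}.
$$
Adding a weak item to any superset of $S$ changes at most $K$ answers.

**Proposition 1.** *Fix $\theta<1$, $\varepsilon\in(0,1)$ and $C>0$. There is $c>0$ with the following property. Let $G\to\infty$, $G\le2d$, $d\le n^\theta$ and $K\ge0$, where $d$ need not be an integer. Take any design with $N\le Cd(K+\Lambda)$ tests. Let $T_0$ contain each item independently with probability $d/n$, and let $\hat x$ be the proportion of tests disjoint from $T_0$. Then*
$$
\Pr\left\{NA_K(\hat x)\le(1-\varepsilon)d\ \text{ and }\ |W_K(T_0)|<nG^{c-1}\right\}\to0 .
$$

The proof is in Appendix A.

### 3.2 Designs below the threshold

In the rest of Section 3, $\eta=\varepsilon/4$, and $T_0$ contains each item independently with probability $(1-\eta)d/n$. We generate the target as $T=T_0\cup T_1$, where $T_1$ is disjoint from $T_0$.

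- For the uniform prior, $T_1$ is a uniformly random set of $d-|T_0|$ further items. W.h.p. $d-|T_0|\ge\eta d/2$. If $|T_0|>d$, we draw $T$ afresh.
- For the binomial sample, $T_1$ contains each further item independently with the appropriate probability $p_1$. Here $\eta d/n\le p_1=o(1)$.

**Lemma 2.** *Let $r=o(d)$, $G=d/(r+1)$, $K\ge0$ and $N\le(1-\varepsilon)M(K,G)$. Put $W=W_{K/(1+\eta)}(T_0)$. There is $c>0$ such that, for either prior and for every design and decoder,*
$$
\Pr\left\{|T\triangle\varphi(F_T)|\le2r\ \text{ and }\ |W|<nG^{c-1}\right\}\to0 .
$$

**Proof.** W.h.p. $\big||T|-d\big|\le d^{2/3}$. Each such target has probability at most $\exp\{-(1-o(1))d\log(n/d)\}$. For a given $y$, at most $(n+1)^{2r}=e^{o(d\log(n/d))}$ targets satisfy $|T\triangle\varphi(y)|\le2r$. Hence, for any set $\mathcal Y$ of answer vectors with $\log|\mathcal Y|\le(1-\varepsilon/2)d\log(n/d)$,
$$
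\Pr\{F_T\in\mathcal Y,\ |T\triangle\varphi(F_T)|\le2r\}\to0.\tag{3.1}
$$
If $N\le(1-\varepsilon/2)d\log_2(n/d)$, we take $\mathcal Y=\{0,1\}^N$ and the lemma follows.

Otherwise $M=M(K,G)>d\log_2(n/d)$. Taking $x=1/2$ and $\beta=1$ then gives
$$
N\le M\le \frac{d\,\omega_K(1/2)}{\log2}\le4d(K+\Lambda).
$$
Define $x_1\in(0,1/2)$ by $NH(x_1)=(1-\varepsilon/2)d\log(n/d)$. At most $e^{NH(x_1)}$ vectors have fewer than $x_1N$ zeros. By (3.1), we may restrict attention to the event that $F_T$ has at least $x_1N$ zeros and $T_0\subseteq T$. On this event, the proportion $\hat x$ of tests disjoint from $T_0$ is at least $x_1$.

For $x\in[x_1,1/2]$, we have $d\log(n/d)/H(x)\le N/(1-\varepsilon/2)<M$. Thus (2.1) forces $d/A_K(x)\ge M$, and so $NA_K(x)\le(1-\varepsilon)d$. By Lemma 1, $A_K$ is non-increasing on $[1/2,1]$, so this inequality holds for all $x\ge x_1$.

Since $A_{K/(1+\eta)}\le(1+\eta)A_K$, we obtain
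$$
NA_{K/(1+\eta)}(\hat x)\le(1+\eta)(1-\varepsilon)d\le(1-\varepsilon/2)(1-\eta)d .
$$
It remains to apply Proposition 1 with $(1-\eta)d$, $K/(1+\eta)$ and $\varepsilon/2$ in place of $d$, $K$ and $\varepsilon$. $\square$

### 3.3 Proofs of the negative statements

**Proof of part 1 of Theorem 1.** Let $K=L/(r+1)$, $G=d/(r+1)$ and $k=\lfloor(1+\eta)(r+1)\rfloor$. Then $k-r>\eta(r+1)\ge\eta k/2$.

By Lemma 2, it suffices to bound the probability of recovery given a set $T_0$ with $|W|\ge nG^{c-1}$ and $d-|T_0|\ge\eta d/2$. The variable $|T_1\cap W|$ is hypergeometric. Its mean is at least $\eta(r+1)G^c/2$ and is $o(|W|)$. Hence w.h.p.
$$
k\le|T_1\cap W|\le|W|/2 .\tag{3.2}
$$

On this event, the adversary picks a uniformly random $k$-subset $I$ of $T_1\cap W$ and reports $F_S$, where $S=T\setminus I$. This takes at most $kK/(1+\eta)\le L$ lies, each changing 1 into 0.

The pair $(T_0,S)$ determines $|T_1\cap W|=|S\cap W|+k$. Given this pair, $I$ is therefore a uniformly random $k$-subset of $W\setminus S$, a set of size at least $|W|/2$.

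Let $\hat T=\varphi(F_S)$. Recovery requires $|\hat T|=d$ and $|S\setminus\hat T|\le r$, which imply $|\hat T\setminus S|\le k+r\le2k$. In that case the conditional mean of $|I\cap\hat T|$ is at most $4k^2/|W|$. Recovery also requires $|I\cap\hat T|\ge k-r\ge\eta k/2$. By Markov's inequality, this has probability at most $8k/(\eta|W|)=O(d/n)$. $\square$

**Proof of the upper bounds in Theorem 2.** Replacing $d$ by $d'=(1+o(1))d$ changes the threshold by a factor $1+o(1)$. The first case thus follows from Theorem 1 by conditioning on $|T|$.

Now let $N\le(1-\varepsilon)M(2L,d)$. By Lemma 2 with $r=0$ and $K=2L$, we may condition on a set $T_0$ with $|W|\ge nd^{c-1}$. Condition also on $T_1\setminus W$.

Two targets that contain $T_0$ and differ in one item of $W$ have answer vectors at distance at most $2L$. They cannot both be recovered. Let $\alpha_k$ be the conditional probability of recovery given $|T_1\cap W|=k$, with $\alpha_{|W|+1}=0$. Adding a random item to a random $k$-subset of $W$ gives a random $(k+1)$-subset, so $\alpha_k+\alpha_{k+1}\le1$.

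Let $b_k$ be the probabilities of ${\rm Bin}(|W|,p_1)$, with $b_{-1}=0$. Then
$$
2\sum_kb_k\alpha_k\le\sum_kb_k(\alpha_k+\alpha_{k+1})+\sum_k|b_k-b_{k-1}|\le1+2\max_kb_k .
$$
Since $p_1|W|\to\infty$ and $p_1\to0$, we have $\max_kb_k\to0$. Hence $P_{\rm bin}(N)\le1/2+o(1)$. $\square$

**Proof of the lower bound in Corollary 1.** W.h.p. $|T|=d$, so we may take $T$ uniform on $\mathcal P_n^d$. Let $N\le(1-\varepsilon)M(2L,d)$. Choose a decoder with $\varphi(F_T)=T$ for every $T$ that satisfies (2.2).

Apply Lemma 2 and (3.2) with $r=0$ and $K=2L$. Outside an event of probability $o(1)$, a target satisfying (2.2) contains an item $j\in W$. But then $T\setminus\{j\}\in\mathcal P_n^{\le d}$ violates (2.2). So (2.2) has probability $o(1)$. $\square$

## 4 Nearly doubly regular designs and their decoding

### 4.1 A general result

All positive statements follow from one proposition.

**Proposition 2.** *Fix $\theta<1$ and $\varepsilon\in(0,1)$. Let $d\to\infty$ and $d\le n^\theta$, let $R=o(d)$ be a positive integer, and let $G\ge d/R$ and $K\ge2L/R$. Let $B$ be a set of admissible target sizes. There are a random design with at most $(1+3\varepsilon)M(K,G)$ tests and an associated polynomial-time decoder $\varphi$ with the following property. For every fixed $T$ with $|T|=(1+o(1))d$ and $|T|\in B$, w.h.p.*
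$$
|\varphi(y)|\in B\quad\text{and}\quad|\varphi(y)\triangle T|<R\qquad\text{for all }y\text{ with }d_H(y,F_T)\le L .
$$

We describe the design and the decoder here and analyse them in Appendix A.

### 4.2 Construction of the design

Let $x\in[1/e,1/2]$ attain the minimum in (2.1). Put
$$
\lambda=\log(1/x),\qquad\mu=H(x)/\lambda\in[1/2,1],\qquad\delta=\varepsilon/20 .
$$
The derivative of $e^vH(e^{-v})$ is $-e^v\log(1-e^{-v})$. Hence
$$
\mu=\int_0^1-x^{1-u}\log(1-x^u)\,du .
$$
The integrand decreases in $u$, and its integral near 0 is small uniformly in $x$. We can therefore choose an integer $m=m(\varepsilon)$ such that
$$
\frac1m\sum_{k=1}^mx^{1-k/m}v_k\ge\mu-\delta,\qquad\text{where }v_k=-\log(1-x^{k/m}).\tag{4.1}
$$
Set
$$
\ell=\lceil m/\varepsilon\rceil,\qquad Q=\left\lceil\frac{md}{\ell\lambda}\right\rceil,\qquad g=\left\lceil\frac{(1+\varepsilon)\lambda M(K,G)}{md}\right\rceil,\qquad w=mg .
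$$

The tests form *blocks* $1,\dots,\ell+m-1$. Each block has $g$ *rounds*, and each round has $Q$ tests. Every item is assigned to a uniformly random *layer* $a\in\{1,\dots,\ell\}$. It then joins one uniformly random test in each round of blocks $a,\dots,a+m-1$. All these choices are independent.

Every column has weight $w$. Outside the $2(m-1)$ end blocks, every test has expected size $(1+o(1))\lambda n/d$. The number of tests is at most $(1+\varepsilon)^2(1+o(1))M(K,G)$, as required. By (2.1),
$$
w\ge(1+\varepsilon)\omega_K(x)\ge2K,\qquad\log(n/d)\le\frac{\mu w}{1+\varepsilon}\le(\mu-5\delta)w .\tag{4.2}
$$

### 4.3 The decoding procedure

To make all blocks look alike, we attach *virtual* layers $2-m,\dots,0$ and $\ell+1,\dots,\ell+m-1$. Each holds $\lfloor d/\ell\rfloor$ virtual defectives, placed in the existing blocks by the same random rule. They are known to the decoder and play no part in the actual tests. Let $\tilde y$ be $y$ with a 1 written at every test that holds a virtual defective.

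*Stage 1.* Process the layers $a=1,\dots,\ell$ in order. For an item $j$ in layer $a$, give each of its tests $t$ in block $a+k-1$ the value
$$
\begin{cases}
0&\text{if }t\text{ holds a virtual or declared defective from a layer below }a,\\
v_k&\text{otherwise, if }\tilde y_t=1,\\
\log\delta&\text{otherwise, if }\tilde y_t=0 .
\end{cases}
$$
The *score* of $j$ is the sum of these $w$ values. Declare $j$ defective if its score is at least $(\mu-3\delta)w$.

*Stage 2.* This stage uses small constants $\delta',\alpha\in(0,1/2)$, chosen in the proof. Put $\tau=K+\delta'w$. Start from the set $S$ of declared defectives and repeat the following step $\lceil\log_2d\rceil$ times.

For each item $j$, let $c_j$ be the number of tests $t$ that contain $j$, have $y_t=1$ and are disjoint from $S\setminus\{j\}$. Replace $S$ by a set $S'$ that maximizes
$$
\sum_{j\in S'}(c_j-\tau/2)\qquad\text{subject to }|S'|\in B,\quad|S'\triangle S|\le\alpha d/3 .\tag{4.3}
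$$
If no set is admissible, keep $S$. The maximum is found by sorting the $c_j$ and trying all numbers of added and removed items. The final set is $\varphi(y)$.

### 4.4 Proofs of the positive statements

Averaging Proposition 2 over a random $T$ shows that some fixed design and decoder do at least as well as the random ones. Surplus tests can be left empty, and $\varepsilon$ can be replaced by $\varepsilon/3$.

**Proof of part 2 of Theorem 1.** Take $R=2(r+1)$, $K=L/(r+1)$, $G=d/(r+1)$ and $B=\{d\}$. If $|\varphi(y)|=|T|$ and $|\varphi(y)\triangle T|<2(r+1)$, then $|T\setminus\varphi(y)|\le r$. $\square$

**Proof of the lower bounds in Theorem 2.** For the third case, take $R=1$, $K=2L$, $G=d$, and let $B$ contain all sizes.

For the second case, take $R=2$, $K=L$, $G=d$, and let $B$ be the even numbers. Two sets of even size that differ in fewer than two items are equal, and $\Pr\{|T|\text{ is even}\}\to1/2$. $\square$

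**Proof of the upper bound in Corollary 1.** By Theorem 1, with $(1+\varepsilon)M(2L,d)$ tests all but $o(\binom nd)$ members of $\mathcal P_n^{\le d}$ are $(2L,0)$-recovered $d$-sets.

Suppose that a recovered $T$ violates (2.2) because of $T'$. Then $\varphi(F_{T'})=T$. So $T'$ is one of the $o(\binom nd)$ exceptional sets, and it determines $T$. Hence only $o(\binom nd)$ targets violate (2.2). $\square$

## 5 Particular cases

**Corollary 2.** *Let $d\to\infty$ and $d\le n^\theta$ with $\theta<1$ fixed, and put $\kappa=K/\log(n/d)$.*

1. *If $K=o(\log n)$, then $M(K,d)$ is asymptotic to (1.1).*
2. *$M(K,G)=d\log_2(n/d)$ if and only if*
$$
\kappa<\frac12\qquad\text{and}\qquad H(\kappa)+\frac{\log G}{\log(n/d)}\le\log2 .
$$
3. *If $K/\log G\to\infty$ and $\kappa\ge1/(eH(1/e))=0.559\ldots$, then $M(K,G)=(1+o(1))\,e\,dK$.*

**Proof.** For part 1, we have $\omega_K\ge\omega_0$, and for $K=0$ both terms in (2.1) are minimal at $x=1/2$. For the upper bound, take $x=1/2$ and let $\beta\to\infty$ so slowly that $\beta K=o(\log n)$.

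In part 2, equality holds exactly when $\omega_K(1/2)\le\log(n/d)$. Now use part 1 of Lemma 1.

In part 3, the lower bound follows from $\omega_K(x)\ge K/x$ and $x\log(1/x)\le1/e$. For the upper bound, take $x=1/e$ and $\beta=\sqrt{\Lambda/K}$. $\square$

For instance, when $d=n^{1/4}$ and $r=0$, up to about $0.087\log n$ lies cost nothing to first order. If $r=o(d)$ and $d/(r+1)=n^{o(1)}$, a design whose length is asymptotic to the counting bound can force the adversary to spend $(\frac12-o(1))\log(n/d)$ lies for each of the $r+1$ defectives it must hide.

Our results do not cover fixed $d$, $r$ proportional to $d$, or non-binary test functions. For criterion (2.2) with $\mathcal T=\mathcal P_n^d$, they only place the optimal length between $(1-o(1))M(L,d)$ and $(1+o(1))M(2L,d)$.

## Appendix A: Proofs

### Proof of Lemma 1

We have $\sup_{\beta>0}[\psi_\beta(x)-\beta y]={\rm KL}(y\|x)$ for $0\le y<x$, and this supremum is 0 for $y\ge x$. So $\sup_\beta[w\psi_\beta(x)-\beta K]$ vanishes for $w\le K/x$. For $w>K/x$ it equals $w\,{\rm KL}(K/w\|x)$, which increases strictly and continuously to infinity. This gives part 1.

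Since $\psi_\beta(x)\le-\log(1-x)$, we have $A_K\le A_0=\chi/\Lambda$. In particular, $A_K$ is continuous at 0 and 1. The inequalities $-\log(1-x)\le x/(1-x)$ and $-\log x\le(1-x)/x$ give
$$
\chi''(x)=-\frac{\log(1-x)}{x^2}-\frac2{x(1-x)}-\frac{\log x}{(1-x)^2}\le0 .
$$
Thus $A_0$ is concave. By symmetry, it is maximal at $1/2$.

Now let $K>0$, and put
$$
\lambda=\log\frac1x,\qquad y=\frac K{\omega_K(x)}\in(0,x),\qquad z=\frac{1-y}{1-x}>1,\qquad u=\frac{z-1}{\log z}.
$$
Then $1<u<z$ and $\dot u:=du/dz>0$. Implicit differentiation of ${\rm KL}(y\|x)=y\Lambda/K$ gives
$$
xy'=uy,\qquad xz'=\frac{z-u}{1-x}+z(u-1).\tag{A.1}
$$
Since $KA_K=\lambda y$, it follows that
$$
KA_K'=\frac yx(\lambda u-1),\qquad KA_K''=\frac y{x^2}E(x,z),
$$
where
$$
E(x,z)=1-2u+\lambda(u-1)(u+z\dot u)+\frac\lambda{1-x}(z-u)\dot u .
$$

Both $\lambda$ and $\lambda/(1-x)$ decrease in $x$, so $E(x,z)$ decreases in $x$ for fixed $z$. As $y>0$, we have $x>x_0:=1-1/z$. Hence $E(x,z)\le E(x_0,1/(1-x_0))$.

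The identities (A.1) also hold with the functions $-\log(1-x)$ and $1/(1-x)$ in place of $y$ and $z$. The same calculation therefore gives
$$
\chi''(x)=\frac{-\log(1-x)}{x^2}\,E\Big(x,\frac1{1-x}\Big).
$$
So $E(x_0,1/(1-x_0))\le0$, and $A_K$ is concave.

At $x=1/e$ we have $\lambda u>1$. At $x=1/2$ we have $z<2$, and so $\lambda u<1$. The maximum of $A_K$ thus lies in $[1/e,1/2]$. Both terms in (2.1) are then non-increasing on $(0,1/e]$ and non-decreasing on $[1/2,1)$. This proves part 2.

Finally, by concavity, the increment of $A_K$ over an interval of length $h$ lies between $-A_K(1-h)$ and $A_K(h)$. Both are at most $\chi(h)/\Lambda$ in absolute value, which proves part 3. $\square$

### Proof of Proposition 1

We use two standard facts. The first is Harris's inequality [10]: two decreasing functions of independent variables have non-negative covariance. The second is that a sum of independent Bernoulli variables has a log-concave distribution.

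In Steps 1–5 we assume $K=O(\Lambda)$, so that $N=O(d\Lambda)$. Step 6 removes this assumption. Write $A=A_K$ and $W=W_K(T_0)$.

*Step 1: thinning the items.* Fix $0<\xi\le\varepsilon/40$ with $\theta(1+\xi)<1$, and put $q=G^{-\xi}$. Let $V$ contain each item independently with probability $d/(nq)$. Obtain $T_0$ by keeping each item of $V$ independently with probability $q$. Condition on $V$, which w.h.p. has size $(1+o(1))d/q$, and restrict all tests to $V$.

Call a test *large* if it has more than $\Lambda^2/q$ items. Call an item *heavy* if it lies in more than $\Lambda^4$ tests that are not large, and *light* otherwise. There are at most $N/(q\Lambda^2)=o(|V|)$ heavy items.

Reveal which heavy items belong to $T_0$. Call a test *live* if it is not large and contains no heavy item of $T_0$. For a live test $t$, let $s_t$ be its number of light items and put $x_t=(1-q)^{s_t}$. For all other tests, put $x_t=0$.

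*Step 2: using concavity.* We claim that w.h.p.
$$
\sum_tA(x_t)\le NA(\hat x)+o(d).\tag{A.2}
$$
If $N\le d$, this follows from $A=O(1/\Lambda)$.

Let $N>d$. Unconditionally, a large test is negative with probability at most $e^{-\Lambda^2}$, so w.h.p. only $o(N)$ large tests are negative. The number of negative live tests has conditional mean $\sum_tx_t$. A live test shares light items with at most $\Lambda^6/q$ live tests, so the conditional variance is at most $N\Lambda^6/q=o(N^2)$.

Hence $\hat x=N^{-1}\sum_tx_t+o(1)$ w.h.p. Jensen's inequality and part 3 of Lemma 1 give (A.2).

It therefore suffices to show that $|W|$ is large w.h.p. on the event
$$
\sum_tA(x_t)\le(1-\varepsilon/2)d.\tag{A.3}
$$
This event is determined by what has been revealed.

*Step 3: poorly protected items.* Discard the heavy items and all items that lie in a live test with $s_t=1$. This removes $o(|V|)+N=o(|V|)$ items.

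For a live test with $s_t\ge2$, put $x_t'=(1-q)^{s_t-1}\le1-q$. For a remaining item $j$, put
$$
\rho_j=\sum_{t\ni j,\ t\text{ live}}\frac1{\omega_K(x'_t)} .
$$
Since $\log(1/x_t')\ge(s_t-1)q$, we have
$$
\frac{qs_t}{\omega_K(x_t')}\le\frac{s_t}{s_t-1}A(x_t')\le A(x_t)+o(1/\Lambda)
$$
uniformly in $t$. For the last inequality, use part 3 of Lemma 1. If $s_t\ge q^{-1/2}$, then $s_t/(s_t-1)\to1$ and $|x_t'-x_t|\le q$. Otherwise $x_t'\ge1-\sqrt q$, so that $A(x_t')=o(1/\Lambda)$.

By (A.3), $\sum_j\rho_j\le(1-\varepsilon/2+o(1))|V|$. By Markov's inequality, at least $\varepsilon|V|/5$ remaining items have $\rho_j\le1-\varepsilon/4$. Call them *candidates*.

*Step 4: one candidate.* Let $j$ be a candidate, lying in $h\le\Lambda^4$ live tests. Let $U'_j$ be the number of these tests that are disjoint from $T_0\setminus\{j\}$. It is a sum of indicators with means $x_t'$.

Let $Z$ be a sum of independent indicators with the same means. By the definition of $\omega_K$, for all $\beta>0$,
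$$
\mathbb Ee^{-\beta Z}=\exp\Big\{-\sum_t\psi_\beta(x_t')\Big\}\ge e^{-\rho_j(\Lambda+\beta K)}\ge G^{-1+\varepsilon/4}e^{-\beta K}.\tag{A.4}
$$

Put $k=\lfloor K\rfloor$ and $p_i=\Pr\{Z=i\}$. If some mode of $Z$ is at most $k$, then $\Pr\{Z\le k\}\ge1/(h+1)$.

Otherwise, define $\beta>0$ by $e^\beta=p_{k+1}/p_k$. Log-concavity gives $p_ie^{-\beta i}\le p_ke^{-\beta k}$ for all $i$. It also gives $e^\beta\le p_1/p_0\le h/q$. By (A.4), $(h+1)p_k\ge G^{-1+\varepsilon/4}e^{-\beta}$.

In both cases,
$$
\Pr\{Z\le k\}\ge\frac{qG^{-1+\varepsilon/4}}{(h+1)^2}.
$$

Next, $\mathbb Ef(U_j')\ge\mathbb Ef(Z)$ for every convex $f$. To see this, replace the indicators by independent copies one at a time. If $J$ is the current indicator and $S$ is the sum of the others, then
$$
f(S+J)=f(S)+J\,[f(S+1)-f(S)].
$$
Given the copies already introduced, both $J$ and the bracket are decreasing functions of $T_0$. By Harris's inequality, making $J$ independent does not increase the expectation.

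Taking $f(u)=\max\{k+1-u,0\}$, we conclude that
$$
\Pr\{U_j'\le K\}\ge\frac{\Pr\{Z\le k\}}{k+1}\ge G^{-1+\varepsilon/4-\xi-o(1)} .
$$

*Step 5: many candidates.* The event $\mathcal E_j=\{j\notin T_0,\ U_j'\le K\}$ has probability $(1-q)\Pr\{U'_j\le K\}$. It depends only on the *neighbourhood* of $j$, which consists of $j$ and the light items sharing a live test with $j$.

The neighbourhood of any light item has at most $b=1+\Lambda^6/q$ items. A greedy choice therefore gives at least $\varepsilon|V|/(5b^2)$ candidates with disjoint neighbourhoods. Their events $\mathcal E_j$ are independent. The expected number that occur is at least
$$
(d/G)\,G^{\varepsilon/4-2\xi-o(1)}\to\infty ,
$$
and w.h.p. at least half that many occur.

If $\mathcal E_j$ occurs, then $j\in W$ unless $j$ lies in a negative large test. Given only $V$, the expected number of items in negative large tests is at most $N(\Lambda^2/q)e^{-\Lambda^2}=o(d/G)$. So, on the event (A.3), w.h.p.
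$$
|W\cap V|\ge(d/G)\,G^{\varepsilon/4-3\xi}.\tag{A.5}
$$

Now remove the conditioning on $V$. Given $T_0$, each item outside $T_0$ belongs to $V$ with probability at most $dG^\xi/n$. By Markov's inequality, the probability that (A.5) holds while $|W|<nG^{-1+\varepsilon/4-5\xi}$ is at most $G^{-\xi}$. This proves the proposition for $K=O(\Lambda)$, with $c=\varepsilon/8$.

*Step 6: large $K$.* Let $\delta=\varepsilon/8$ and $C_1=2/\delta^2$, and suppose $K>C_1\Lambda$. Keep each test independently with probability $\sigma=C_1\Lambda/K$, and put $K'=(1-\delta)\sigma K$.

Let $N'$ and $\hat x'$ refer to the thinned design. We have $\sigma N=O(d\Lambda)$. By Chebyshev's inequality, w.h.p.
$$
N'=\sigma N+o(d\Lambda),\qquad N'\hat x'=\sigma N\hat x+o(d\Lambda).
$$

Part 1 of Lemma 1 gives $A_{K'}(x)\le x\log(1/x)/K'$. Taking $\beta=\delta$ in the definition of $\omega_K$ gives $A_K(x)\ge(1-\delta)x\log(1/x)/K$. The function $(a,b)\mapsto b\log(a/b)$ is homogeneous of degree one and uniformly continuous on bounded parts of $\{0\le b\le a\}$. Hence, w.h.p.,
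$$
N'A_{K'}(\hat x')\le(1-\delta)^{-2}NA_K(\hat x)+o(d).
$$

When $NA_K(\hat x)\le(1-\varepsilon)d$, the right-hand side is at most $(1-\varepsilon/2)d$. On this event, Steps 1–5 show that w.h.p. the thinned design has at least $nG^{-1+\varepsilon/16}$ items that are weak at level $K'$.

By the Chernoff bound, an item with $U_j(T_0)>K$ is among them with probability at most $e^{-\delta^2\sigma K/2}=1/G$. The expected number of such items is at most $n/G$. The proposition follows with $c=\varepsilon/20$. $\square$

### Proof of Proposition 2

W.h.p. every layer contains $(1+o(1))d/\ell$ defectives. Condition on such an assignment to layers. The rounds are then independent. In any round, a given test avoids the defectives of $k$ specified participating layers with probability $x^{k/m}+o(1)$.

Steps 1–3 establish three properties that do not involve the lies. Steps 4 and 5 are deterministic and apply to all admissible $y$.

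*Step 1: ideal scores.* The *ideal score* of an item is computed as in Stage 1, but from the true answers and the true defectives of the lower layers. Call an item *atypical* if it is defective with ideal score below $(\mu-2\delta)w$, or non-defective with ideal score above $(\mu-4\delta)w$.

For a defective item, the ideal score is a sum of $w$ independent bounded terms. By (4.1), its mean is at least $(\mu-\delta-o(1))w$. By Chebyshev's inequality, the item is atypical with probability $o(1)$.

For a non-defective item in layer $a$, the value $Y$ of a test in block $a+k-1$ satisfies
$$
\mathbb Ee^Y=1-x^{1-k/m}+x^{1-k/m}\big[(1-x^{k/m})e^{v_k}+x^{k/m}\delta\big]+o(1)=1+x\delta+o(1).
$$
By Markov's inequality and (4.2), the item is atypical with probability at most
$$
e^{(\delta/2+o(1))w-(\mu-4\delta)w}=o(d/n).
$$
So w.h.p. there are $o(d)$ atypical items.

*Step 2: private tests.* For $i\in T$, let $U_i=U_i(T\setminus\{i\})$. This is a sum of $w$ independent indicators, each with mean at least $x-o(1)$.

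As $\beta\to\infty$, $\psi_\beta(x)\to-\log(1-x)$ uniformly on $[1/e,1/2]$. Hence there is $\beta_0=\beta_0(\varepsilon)$ such that some $\beta\le\beta_0$ satisfies
$$
\Lambda+\beta K\le(1+\varepsilon/2)\,\omega_K(x)\psi_\beta(x)\le(1-\varepsilon/4)\,w\psi_\beta(x).
$$
The second inequality uses (4.2).

For $\beta\le\beta_0$, we have $\psi_\beta(x)\ge c_0\beta$, where $c_0=(1-e^{-\beta_0})/(e\beta_0)$. Also $\psi_\beta(x-o(1))=(1-o(1))\psi_\beta(x)$, uniformly in $\beta$.

Put $\delta'=\varepsilon c_0/8$, so that $\tau=K+\delta'w\le w$. The Chernoff bound gives
$$
\Pr\{U_i<\tau\}\le e^{\beta\tau-(1-o(1))w\psi_\beta(x)}\le e^{-\Lambda-(\varepsilon/8-o(1))w\psi_\beta(x)}=o(1/G),
$$
because $w\psi_\beta(x)\ge\Lambda\to\infty$. Since $d/G\le R$, w.h.p. at most $\delta'R/8$ defectives have $U_i<\tau$.

*Step 3: expansion.* Let $b_0=b_0(\varepsilon)$ bound the absolute values used in Stage 1. Put
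$$
\nu=\frac{\delta}{2b_0},\qquad\zeta=\min\Big\{\frac\nu4,\ \frac{\delta'}{16}\Big\}.
$$

Expose the $wk$ choices of $k$ given items one at a time. Each choice repeats an earlier test with conditional probability at most $k/Q$. For $k\le Q$, more than $\zeta wk$ repetitions thus occur with probability at most $2^{wk}(k/Q)^{\zeta wk}$.

By (4.2), $w\ge(1-\theta)\log n$. We can therefore choose a constant $\alpha>0$ such that this bound is at most $n^{-2k}$ for all $1\le k\le\alpha d$. By the union bound, w.h.p. every set $S$ of at most $\alpha d$ items meets at least $(1-\zeta)w|S|$ tests.

Assume from now on that the conclusions of Steps 1–3 hold, and fix any $y$ with at most $L$ lies.

Let $E$ and $E'$ be sets of items with $|E|+|E'|\le\alpha d$. Call a pair $(j,t)$ with $j\in E'\cap X_t$ *spoiled* if the answer to $t$ is a lie or $X_t$ meets $E\setminus\{j\}$.

A test with exactly one item of $E\cup E'$ gives a spoiled pair only if its answer is a lie. A test with $h\ge2$ such items gives at most $h\le2(h-1)$ spoiled pairs and accounts for $h-1$ repetitions. Therefore
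$$
\#\{\text{spoiled pairs}\}\le L+2\zeta w(|E|+|E'|).\tag{A.6}
$$

*Step 4: analysis of Stage 1.* Let $E$ be the set of misclassified items in the layers below $a$, and suppose that $|E|=o(d)$.

Consider a misclassified item $j$ of layer $a$ that is not atypical. Its score differs from its ideal score by at least $\delta w$. A test can contribute to this difference only if its answer is a lie or it meets $E$, and then it contributes at most $2b_0$. So $j$ belongs to at least $\nu w$ spoiled pairs.

Note that $L\le RK/2\le Rw/2$. If $E'$ consists of $k$ such items and $|E|+k\le\alpha d$, then (A.6) gives
$$
\nu k\le\frac R2+\frac\nu2(|E|+k),\qquad\text{that is,}\qquad k\le|E|+R/\nu .
$$
Since $|E|+R/\nu+1=o(d)$, there cannot be more than $|E|+R/\nu$ such items. Adding the atypical items, layer $a$ has $o(d)$ errors. The number of layers is constant, so by induction Stage 1 ends with $|S\triangle T|=o(d)$.

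*Step 5: analysis of Stage 2.* Suppose that $E=S\triangle T$ has at most $\alpha d/3$ items. Then $T$ is admissible in (4.3). Put $E'=S'\triangle T$, so that $|E|+|E'|\le\alpha d$. Comparing $S'$ with $T$ in (4.3) gives
$$
\sum_{j\in S'\setminus T}c_j+\sum_{i\in T\setminus S'}(\tau-c_i)\ge\frac\tau2|E'| .\tag{A.7}
$$

If $j\in S'\setminus T$, every test counted by $c_j$ has a false answer or contains a defective outside $S$. So $j$ belongs to at least $c_j$ spoiled pairs.

If $i\in T\setminus S'$, every test counted by $U_i$ but not by $c_i$ has a false answer or contains a non-defective item of $S$. So $i$ belongs to at least $U_i-c_i$ spoiled pairs.

Combining these facts with (A.6), (A.7) and Step 2, we get
$$
\frac{K+\delta'w}2\,|E'|\le\frac{RK}2+2\zeta w(|E|+|E'|)+\frac{\delta'wR}8 .
$$
If $|E'|\ge R$, this implies $\frac38\delta'|E'|\le\frac18\delta'(|E|+|E'|)$, and so $|E'|\le|E|/2$. In every case,
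$$
|E'|\le\max\{R-1,\ |E|/2\}.
$$
The assumption $|E|\le\alpha d/3$ is therefore preserved. After $\lceil\log_2d\rceil$ steps, the current set has its size in $B$ and differs from $T$ in at most $R-1$ items. $\square$
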